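# A SHORT PROOF OF COUNTERFACTUAL IDENTIFIABILITY IN LATENT STRUCTURAL CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a one-page proof of a recent identifiability theorem for latent structural causal models (SCMs). The theorem states that Gaussian noise modulated by an observed index, together with one perfect intervention per non-root node, determines an additive-noise latent SCM up to isomorphism. The original proof identifies the noise separately in each regime and then reconciles the answers through a rigidity lemma. We instead write down a single map from the two noise priors and verify it in every regime with a likelihood ratio. The proof uses no derivatives and no earlier identifiability result, and it covers continuous mechanisms and decoders. A separate variance comparison answers a question left open with the theorem: the index needs to vary in only one regime.

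## 1 INTRODUCTION

Would this field have yielded more had it been watered in June? An SCM answers by inferring the noise specific to the field, changing one equation, and solving again with the same noise (Pearl, 2009). When the causal variables are seen only through an unknown decoder, two models can fit the same data and still answer differently.

Anonymous (2026), hereafter *the source paper*, gives conditions that rule this out. Its main result, Theorem 4, shows that two latent SCMs meeting these conditions and fitting the same data are *isomorphic*: they differ by a relabeling of the nodes and an affine change of units at each node. Agreement on counterfactuals then follows by substitution.

The proof there first solves a nonlinear independent component analysis (ICA) problem in each regime, using densities on the image of the decoder. It next proves that the family of priors has no element-wise affine symmetry, and deduces that the solutions from different regimes coincide. Finally, it matches the intervention targets and the roots of the two models.

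In this paper, we reverse the order of the argument. The priors alone determine a candidate map between the two noise vectors, so we define that map before choosing a regime. There is then nothing to reconcile. Our contributions are:

1. **A short proof.** We prove the full theorem in four elementary steps, with continuity in place of smoothness (Theorem 2, Appendix C).
2. **Variation in a single regime.** We answer the question in Remark A8 of the source paper (Proposition 3). The proof of Theorem 2 does not use this extension.

## 2 RELATED WORKS

**Identifiability in nonlinear ICA:** Comparing log-densities across the values of an auxiliary variable is the method of Hyvärinen & Morioka (2016) and Khemakhem et al. (2020). Xi & Bloem-Reddy (2023) develop it measure-theoretically, without differentiable generators. The squaring argument in our Step 3 is due to Sorrenson et al. (2020), and the source paper uses it too. The closest precedent for Step 1 is Wu & Fukumizu (2022). They observe that the affine indeterminacy of a treatment-dependent decoder is governed by the natural parameters of the two priors, and they study when it is the same for both treatments.

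**Identifiability of additive-noise models:** Liu et al. (2024, Theorem 3.1) recover a latent variable from its noise in an environment where its parents have no influence. In their model, one auxiliary variable moves both the noise and the mechanisms. The source paper separates these two roles and gives the only earlier proof of Theorem 2 that we know. Our Equation (5) rearranges its Equation (50), and we shorten the remaining argument by treating the two models symmetrically. Proposition 3 adapts the variance comparison behind equal-variance identifiability for observed variables (Peters & Bühlmann, 2014; Chen et al., 2019; Gao et al., 2020).

**Counterfactual identification:** Chen & Du (2025) obtain counterfactual identifiability from an isomorphism of SCMs with observed variables. The latent version used below, including the definitions, the assumptions and Proposition 1, comes from the source paper.

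## 3 COUNTERFACTUAL IDENTIFIABILITY IN LATENT SCMS

**Latent structural causal models:** Fix dimensions $n\le d$, a set $\mathcal U$ of *index values*, and a set $\mathcal V$ of *regimes*.

**Definition 1 (Latent SCM).** *A latent SCM $\mathcal M$ generates an observation at $(u,v)\in\mathcal U\times\mathcal V$ by*

$$\varepsilon\sim p_u,\qquad z_i=m_i^v(z)+\varepsilon_i\quad(i\in[n]),\qquad x=f(z).\tag{1}$$

*Each prior $p_u$ is a product law on $\mathbb R^n$. The decoder $f:\mathbb R^n\to\mathbb R^d$ is continuous and injective. The mechanism $m_i^v$ is continuous and depends only on the parents of $i$ in a directed acyclic graph $A$. For each edge $j\to i$, some $m_i^v$ does depend on $z_j$ (minimality).*

The source paper also requires smooth mechanisms and a decoder that is a diffeomorphism onto its image, so its models are special cases of these.

Solving (1) in topological order gives a continuous bijection $g^v:\varepsilon\mapsto z$ of $\mathbb R^n$, with inverse $z\mapsto z-m^v(z)$. Put $F^v=f\circ g^v$. Hats mark the objects of a second model $\widehat{\mathcal M}$. The two models are *observationally equivalent* if they give the same law of $x$ at every $(u,v)$.

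**Counterfactuals:** An intervention $\iota$ replaces the equations of some nodes. The new equation at node $i$ is $z_i=a$ (*do*), $z_i=a+\varepsilon_i$ (*perfect*), or $z_i=h(z)+\varepsilon_i$ with $h$ a continuous function of the parents (*soft*). Write $F^v_\iota$ for the resulting map from $\varepsilon$ to $x$.

A *correspondence* $\iota\mapsto\hat\iota$ is given by a graph isomorphism $\sigma$ and continuous bijections $\rho_i,\tau_i$ of $\mathbb R$. It moves the target $i$ to $\sigma(i)$. A do value becomes $\tau_i(a)$, a perfect value becomes $\rho_i(a)$, and a soft function becomes $\rho_i\circ h$, evaluated at $z_j=\tau_j^{-1}(\hat z_{\sigma(j)})$.

**Definition 2 (Counterfactual consistency).** *Two latent SCMs are counterfactually consistent if, under some correspondence, every finite tuple*

$$\big(F^{v}(\varepsilon),\,F^{v_1}_{\iota_1}(\varepsilon),\dots,F^{v_K}_{\iota_K}(\varepsilon)\big),\qquad\varepsilon\sim p_u,$$

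*has the same law as its hatted counterpart, for every $u$.*

A class of models is *counterfactually identifiable* if its observationally equivalent members are counterfactually consistent.

## 4 LATENT SCM ISOMORPHISM

**Definition 3 (Isomorphism).** *The models $\mathcal M$ and $\widehat{\mathcal M}$ are isomorphic if there are a permutation $\sigma$ and maps*

$$P(t)_{\sigma(i)}=s_it_i+b_i,\qquad \Phi(t)_{\sigma(i)}=s_it_i+c_i,\qquad s_i\neq0,\tag{2}$$

*with the same scales $s_i$, such that:*

*(i) **(exogenous variables)** $P$ carries $p_u$ to $\hat p_u$ for every $u$;*

*(ii) **(causal variables)** $\hat g^v\circ P=\Phi\circ g^v$ for every $v$;*

*(iii) **(graph and decoder)** $\sigma$ is a graph isomorphism from $A$ to $\widehat A$, and $\hat f\circ\Phi=f$.*

**Proposition 1 (Isomorphism implies consistency; proof in Appendix B).** *Isomorphic latent SCMs are counterfactually consistent, with $\rho_i(a)=s_ia+c_i-b_i$ and $\tau_i(a)=s_ia+c_i$.*

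This is Theorem 1 of the source paper. We include it to make the route from data to counterfactuals self-contained.

## 5 REACHING LATENT SCM ISOMORPHISM

**Assumption 1 (Modulated noise).**

*(i) The priors are $p_u=\prod_i\mathcal N(\mu_i(u),\omega_i^2(u))$, with $\omega_i(u)>0$. Write $\lambda(u)=\big(\mu_i(u)/\omega_i^2(u),\,-1/(2\omega_i^2(u))\big)_{i\le n}\in\mathbb R^{2n}$.*

*(ii) For some $u^0,\dots,u^{2n}\in\mathcal U$, the matrix $L$ with columns $\lambda(u^l)-\lambda(u^0)$, $l=1,\dots,2n$, is invertible.*

**Assumption 2 (Perfect interventions).** *The models share a reference regime $v_0$ and a set $\mathcal D$ of designated regimes. Within each model, the designated regimes correspond one-to-one to the non-root nodes. The regime of node $i$ replaces $m_i^{v_0}$ by a constant function different from $m_i^{v_0}$, and keeps the other reference mechanisms. This assignment of regimes to nodes is unknown and may differ between the models.*

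**Theorem 2 (Theorem 4 of the source paper; proof in Appendix C).** *Observationally equivalent latent SCMs satisfying Assumptions 1 and 2 are isomorphic.*

By Proposition 1, the two assumptions therefore give counterfactual identifiability. Table 1 compares the two proofs.

*Table 1: What becomes of each part of Appendix E of the source paper.*

| Part of the original proof | In Appendix C |
|---|---|
| Volume elements and Jacobian determinants (Lemma A4, Step 1) | Replaced by a likelihood ratio |
| Invertibility of the matrix relating the sufficient statistics (Lemma A4, Step 2) | Not needed |
| Squaring argument (Lemma A4, Step 3) | Kept |
| Rigidity of the family of priors (Lemma A5) | Not needed |
| Gluing the maps of different regimes (Corollary A6) | Not needed |
| Matching targets and roots, then computing each kind of coordinate (Proposition A7) | One symmetric argument from Equation (5) |

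**Variation in a single regime:** Theorem 2 compares the models at all of $u^0,\dots,u^{2n}$ in every regime. Remark A8 of the source paper asks whether one such regime is enough. It is, provided each other regime shares an index value with it.

**Proposition 3 (One varying regime suffices; proof in Appendix D).** *Let two latent SCMs satisfy Assumptions 1 and 2. Suppose their laws of $x$ agree at every index value in some regime $w$, and at one index value $u_v$ in each other regime $v$. Then they are isomorphic.*

For $\mathcal U=\{u^0,\dots,u^{2n}\}$, this lowers the number of observed distributions from $(2n+1)|\mathcal V|$ to $2n+|\mathcal V|$.

## 6 CONCLUSION

The isomorphism theorem rests on two facts. The priors do not depend on the regime, so one map relates the noise vectors in all regimes. The decoders do not depend on the regime either, so each causal variable can be compared in a regime where its mechanism is constant. The **limitations** are those of the original theorem: the noise is additive and Gaussian, the interventions are perfect, and the result concerns population distributions.

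## AI USE STATEMENT

This paper and its proofs were written by a language model (Claude). The proofs have not been formally verified.

## A NOTATION

Inverses of $f$ and $F^v$ are taken on their images. These maps are continuous and injective, so they send closed subsets of $\mathbb R^n$ to countable unions of compact sets. Their images and inverses are therefore Borel. In particular, the law of $F^v(\varepsilon)$ determines the law of $\varepsilon$.

Once a permutation $\sigma$ is available, we relabel the nodes of $\widehat{\mathcal M}$ so that $\sigma$ is the identity.

## B PROOF OF PROPOSITION 1: COUNTERFACTUAL CONSISTENCY

*Proof.* Clause (ii) gives $(\hat g^v)^{-1}\circ\Phi=P\circ(g^v)^{-1}$, whose $i$th coordinate reduces to $\hat m_i^v\circ\Phi=\rho_i\circ m_i^v$. For $\hat z=\Phi(z)$, $\hat\varepsilon=P(\varepsilon)$ and any real $a$,

$$z_i=a+\varepsilon_i\iff\hat z_i=\rho_i(a)+\hat\varepsilon_i,\qquad\quad z_i=a\iff\hat z_i=\tau_i(a).$$

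Take $a$ to be $m_i^v(z)$, $h(z)$ or the intervention value, as appropriate. Then $z$ solves the equations under $\iota$ exactly when $\hat z$ solves those under $\hat\iota$. Solutions are unique by acyclicity, and $\hat f\circ\Phi=f$, so $\widehat F^v_{\hat\iota}\circ P=F^v_\iota$. By clause (i), the tuples of Definition 2 have equal laws. ∎

## C PROOF OF THEOREM 2: REACHING THE ISOMORPHISM

**Theorem 2.** *Observationally equivalent latent SCMs satisfying Assumptions 1 and 2 are isomorphic.*

*Proof.* **Step 1 (a candidate from the priors).** Take $u^0,\dots,u^{2n}$ for which $\widehat L$ is invertible, and define $r,\hat r:\mathbb R^n\to\mathbb R^{2n}$ by

$$r_l=\log\frac{p_{u^l}}{p_{u^0}},\qquad\hat r_l=\log\frac{\hat p_{u^l}}{\hat p_{u^0}}.$$

The priors are Gaussian, so $r(t)$ and $\hat r(t)$ are affine functions of $(t_i,t_i^2)_{i\le n}$. For $\hat r$ the linear part is $\widehat L^\top$, which is invertible. Hence there are affine functions $\alpha_j,\beta_j:\mathbb R^{2n}\to\mathbb R$ with

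$$\alpha_j(\hat r(t))=t_j,\qquad\beta_j(\hat r(t))=t_j^2.\tag{3}$$

Put $P_j=\alpha_j\circ r$, $Q_j=\beta_j\circ r$ and $P=(P_1,\dots,P_n)$. Each $P_j$ and $Q_j$ is a linear combination of the monomials $1,t_i,t_i^2$. No regime enters their definition.

**Step 2 (the candidate works in every regime).** Fix $v$ and draw $x$ from the common law at $(u^0,v)$. Almost surely $x$ lies in both images, and $\varepsilon=(F^v)^{-1}(x)$ and $\hat\varepsilon=(\widehat F^v)^{-1}(x)$ have laws $p_{u^0}$ and $\hat p_{u^0}$. Computing the probability of a Borel set $B$ at $(u^l,v)$ in each model gives

$$\mathbb E\big[1_B(x)\,e^{r_l(\varepsilon)}\big]=\mathbb E\big[1_B(x)\,e^{\hat r_l(\hat\varepsilon)}\big].$$

Both weights are functions of $x$ and $B$ is arbitrary, so $r(\varepsilon)=\hat r(\hat\varepsilon)$ almost surely. By (3), $P_j(\varepsilon)=\hat\varepsilon_j$ and $Q_j(\varepsilon)=\hat\varepsilon_j^2$. Thus the identities

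$$\widehat F^v\circ P=F^v,\qquad P_j^2=Q_j\tag{4}$$

hold $p_{u^0}$-almost everywhere. All these maps are continuous and $p_{u^0}$ has full support, so (4) holds on $\mathbb R^n$.

**Step 3 (the candidate is element-wise affine).** Since $P_j^2=Q_j$ has degree at most two, $P_j$ is affine. Since $Q_j$ has no cross term $t_it_k$ with $i\ne k$, at most one variable occurs in $P_j$. By (4), $P$ is injective, so each of the $n$ variables occurs in one of its $n$ components. Hence $P$ has the form (2), and we relabel so that $\sigma$ is the identity.

For any $u$ and $\varepsilon\sim p_u$, the vector $\widehat F^v(P(\varepsilon))=F^v(\varepsilon)$ has the common law at $(u,v)$. Applying $(\widehat F^v)^{-1}$ gives $P(\varepsilon)\sim\hat p_u$, which is clause (i).

**Step 4 (the causal variables and the graph).** By (4), the decoders have the same image, so $\Phi=\hat f^{-1}\circ f$ is a bijection of $\mathbb R^n$. It satisfies $\hat f\circ\Phi=f$ and, by (4) again, $\hat g^v\circ P=\Phi\circ g^v$. Writing $\hat z=\Phi(z)$, the latter says $\hat z-\hat m^v(\hat z)=P(z-m^v(z))$, that is,

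$$\hat m_i^v(\hat z)-s_i\,m_i^v(z)=\hat z_i-s_iz_i-b_i\qquad\text{for all }z,\ v,\ i.\tag{5}$$

The right side does not involve $v$. So a regime changes the mechanism of node $i$, relative to $v_0$, in both models or in neither.

If $i$ has a parent in either graph, some designated regime changes its mechanism in that model. That regime then changes it in both models, and by Assumption 2 makes it constant in both. If $i$ has a parent in neither graph, both mechanisms are already constant. In each case the left side of (5) is constant for some $v$. Therefore $\hat z_i=s_iz_i+c_i$ for a constant $c_i$, and $\Phi$ has the form (2).

Equation (5) now reads $\hat m_i^v\circ\Phi=s_im_i^v+c_i-b_i$. Since $\Phi$ acts bijectively on each coordinate, $\hat m_i^v$ and $m_i^v$ depend on the same coordinates in every regime. Minimality gives $\widehat A=A$, which completes clauses (ii) and (iii). ∎

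**Remark (What the proof uses).** Only one of the two models needs Assumption 1(ii). An index value other than $u^0,\dots,u^{2n}$ needs to be observed in only one regime, since it enters only at the end of Step 3.

## D PROOF OF PROPOSITION 3: VARIATION IN A SINGLE REGIME

*Proof.* Steps 1–3 of Appendix C, run in regime $w$, give an element-wise affine map $P$ satisfying clause (i) and $\widehat F^w\circ P=F^w$. Equation (5) therefore holds at $w$. It suffices to prove $\widehat F^v\circ P=F^v$ for every other $v$, since Step 4 then applies unchanged.

Draw $x$ from the common law at $(u_v,v)$, and put

$$z=f^{-1}(x),\qquad\hat z=\hat f^{-1}(x),\qquad\varepsilon=(F^v)^{-1}(x),\qquad\xi=P^{-1}\big((\widehat F^v)^{-1}(x)\big).$$

Both $\varepsilon$ and $\xi$ have the product law $p_{u_v}$. Substitute $z_i=m_i^v(z)+\varepsilon_i$ and $\hat z_i=\hat m_i^v(\hat z)+s_i\xi_i+b_i$ into the right side of (5) at $w$. This gives

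$$\varepsilon_i-\xi_i=s_i^{-1}\,(\hat m_i^v-\hat m_i^w)(\hat z)-(m_i^v-m_i^w)(z).\tag{6}$$

We show that $\varepsilon_i=\xi_i$ almost surely, by induction along a topological order of $A$. The first term on the right of (6) is a function of the $\xi_k$ with $k$ a proper ancestor of $i$ in $\widehat A$. The second is a function of the $\varepsilon_k$ with $k$ a proper ancestor of $i$ in $A$, and these equal $\xi_k$ by induction. Hence $\varepsilon_i-\xi_i$ is independent of $\xi_i$, and

$$\operatorname{Var}\varepsilon_i=\operatorname{Var}\xi_i+\operatorname{Var}(\varepsilon_i-\xi_i).$$

Since $\varepsilon_i$ and $\xi_i$ have the same mean and variance, their difference vanishes almost surely. This completes the induction.

Thus $\widehat F^v(P(\varepsilon))=x=F^v(\varepsilon)$ almost surely. Continuity and the full support of $p_{u_v}$ extend the identity to $\mathbb R^n$. ∎
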